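# Shrinkage Is Minimax Optimal: The Exact Peak-to-Peak Gain of Scalar Adversarial Adaptive Control under an Unknown Disturbance Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the plant $x_{t+1}=ax_t+u_t+w_t$, $x_0=0$, with an unknown constant pole $a\in[-\Delta,\Delta]$. Ho (2026) showed that a controller given a bound $W$ on $\|w\|_\infty$ can guarantee the peak $(1+\Delta)W$, and no less. We determine what that bound is worth. Over causal deterministic controllers that are not given it, the least constant in $\|x\|_\infty\le\Gamma\|w\|_\infty$ is, for every $\Delta>0$,

$$\Gamma(\Delta)=1+(1+\tau^2)\Delta,\qquad\text{where }\tau\in(0,1)\text{ solves }\ \Delta=\frac{\tau(1+\tau)}{(1-\tau)(1+\tau^2)}.$$

For large $\Delta$ this is $2\Delta-1+o(1)$, so ignorance of the disturbance level asymptotically doubles the value. An explicit law attains it. The law estimates the pole from the last transition alone and shrinks the estimate toward zero.

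We also treat a level known up to a factor $R$, exactly when $\Delta\ge2R$ and within an additive constant otherwise. Finally, we show that optimality at one prescribed level is expensive at other levels. For $\Delta\ge2$, the least gain among controllers that attain Ho's value at $W=1$ is of order $\Delta^3$.

## 1 Introduction

A worst-case guarantee can use the size of the disturbance in two ways. The size may enter the design, as the radius of a set that the controller relies on. Or it may enter only the conclusion, so that one controller responds in proportion to whatever disturbance occurs. For linear feedback the two coincide. For adaptive feedback they need not, because a disturbance bound is what allows data to rule out a model.

We measure the difference on the plant

$$x_{t+1}=ax_t+u_t+w_t,\qquad x_0=0,\qquad a\in I:=[-\Delta,\Delta].\tag{1}$$

For a causal deterministic controller $K$, define its peak at level $W$, its gain, and the optimal gain by

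$$P_K(W):=\sup_{a\in I,\ \|w\|_\infty\le W}\|x\|_\infty,\qquad G(K):=\sup_{W>0}\frac{P_K(W)}{W},\qquad \Gamma(\Delta):=\inf_K G(K).\tag{2}$$

Ho (2026, Theorem 1) proved that $\inf_KP_K(W)=(1+\Delta)W$ for each $W>0$. His controller is deadbeat at the midpoint of the poles consistent with the data, and it needs $W$ to compute that set. Our question is whether one controller can serve every $W$, and if not, how much is lost.

**Main result.** Theorem 1 states that, for every $\Delta>0$,

$$\boxed{\ \Gamma(\Delta)=1+\Delta+\tau^2\Delta\ }$$

with $\tau$ as in the abstract. The first two terms are Ho's value. The third is the cost of the unknown level. It is asymptotic to $\Delta^3$ for small $\Delta$ and equals $\Delta-2+o(1)$ for large $\Delta$. Allowing an additive constant in the gain bound does not reduce it.

The known-level lower bound takes two moves. Ours uses an attack of unbounded length, in which the data alternately favor the poles $\Delta$ and $-\Delta$ at geometrically growing scales.

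**The optimal policy is a shrinkage rule.** The last transition gives the reading $b_t=(x_t-u_{t-1})/x_{t-1}$ of the pole. The optimal law is

$$u_t=-\operatorname{sgn}(b_t)\,\min\{|b_t|,\ \tau\Delta,\ \Delta^2/|b_t|\}\;x_t .$$

Its feedback coefficient stays strictly inside the prior interval, and it returns to zero as the reading becomes implausibly large. The cap $\tau\Delta$ is forced: along our attack, the modulus of the feedback coefficient of every optimal controller converges to it (Proposition 2).

**The cost appears quickly.** Suppose the level is known to lie in $[1,R]$. Theorem 2 gives the exact value for $\Delta\ge2R$. It also shows that the value is

$$\frac{2(R+1)}{R+3}\,\Delta+O(1)$$

uniformly in $\Delta$ and $R$. For large $\Delta$, a factor of five in the level already incurs half of the full cost.

**Why the known-level designs fail here.**

- *Competitive model chasing has infinite gain* when $\Delta>1$ (Proposition 4).
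- *Certainty equivalence at the best-fitting pole* has gain at least $1+2\Delta$, which exceeds $\Gamma(\Delta)$ (Proposition 5).
- *Optimality at one level forces a cubic gain.* For $\Delta\ge2$, the least gain among all controllers with $P_K(1)=1+\Delta$ is of order $\Delta^3$ (Theorem 3).

### 1.1 Related work

**The peak criterion.** Ho (2026) is the closest work. We take from it the implicit selector $-u_t/x_t$, the deferred choice of the pole (our Lemma 1), and the half-spike and echo that end the attack in Lemma 4. That paper remarks that the controller of Ho and Doyle (2019), which uses neither a parameter bound nor a disturbance bound, pays for its generality. It does not ask for the least price of dropping the disturbance bound.

For a known plant, minimizing the peak-to-peak gain over linear controllers is $\ell_1$ optimal control (Dahleh and Pearson, 1987). Sokolov (2008) treats a first-order plant with unknown parameters and an unknown disturbance bound. His criterion is asymptotic and does not charge the learning transient.

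**Finite-gain adaptive control.** Most of this literature concerns the $\ell_2$ gain (Cusumano and Poolla, 1988; Megretski and Rantzer, 2003; Vinnicombe, 2004). Chen et al. (2021) find the order of the scalar $\ell_2$ gain in the uncertainty radius. Rantzer (2020, 2025, 2026) gives explicit solutions of Bellman equations and inequalities for several quadratic games. His law for a state matrix of unknown sign also reduces its feedback when the data are inconclusive. Our misfit function is a peak-norm version of the cost-to-come of Didinsky and Başar (1994).

Deadbeat control at the last reading, clipped to $I$, is not new. We recall it from Vinnicombe (2004), and it is the scalar form of the projection scheme for which Miller (2017) proved convolution bounds. Its peak-to-peak gain is $1+2\Delta$ (Proposition 5). Existing constructions therefore place $\Gamma(\Delta)$ between $1+\Delta$ and $1+2\Delta$. We know of no earlier determination of its value, or of its leading coefficient for large $\Delta$.

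**Adaptation in statistics.** Intersecting the constraints that belong to different unknown scales, as we do in Section 6, follows the idea of Lepski (1991). Lemma 4 plays the role of the constrained risk inequality of Brown and Low (1996). The optimal shrinkage function has the shape of a redescending influence function (Hampel, 1974). No result from these papers is used in our proofs.

### 1.2 Notation

We write $\|x\|_\infty=\sup_t|x_t|$ and $s_t=|x_t|$, and we set $\operatorname{sgn}0=1$.

## 2 Problem formulation

A controller is any sequence of maps $u_t=K_t(x_0,\dots,x_t)$. It may depend on $\Delta$, and it may probe. A *history* is any finite real sequence $x_0=0,x_1,\dots,x_t$, together with the inputs that $K$ assigns to it.

For $\alpha\in I$, define the *drift* and the *misfit*

$$v_t(\alpha):=\alpha x_t+u_t,\qquad \phi_t(\alpha):=\max_{j<t}|x_{j+1}-v_j(\alpha)|,\qquad\phi_0:=0.$$

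The misfit is the least disturbance level at which $\alpha$ explains the history. When $x_t\ne0$, the *selector* is $\theta_t:=-u_t/x_t$, so that $v_t(\alpha)=(\alpha-\theta_t)x_t$.

**Lemma 1 (Deferred choice of the pole).** *At any history, if $W>0$ and $\phi_t(\alpha)\le W$, then*

$$|v_t(\alpha)|\le P_K(W)-W.$$

*If also $\phi_t(\alpha')\le W$, then $|\alpha-\alpha'|\,s_t\le2(P_K(W)-W)$.*

*Proof.* The pole $\alpha$ and the disturbances $w_j=x_{j+1}-v_j(\alpha)$, $j<t$, generate the history. Taking $w_t=W\operatorname{sgn}v_t(\alpha)$ gives $s_{t+1}=W+|v_t(\alpha)|$. The second claim follows because the two drifts differ by $(\alpha-\alpha')x_t$. ∎

Applying the lemma to $x_1=u_0+W\operatorname{sgn}u_0$ and the poles $\pm\Delta$ recovers Ho's bound

$$P_K(W)\ge W+\Delta\,(W+|u_0|).\tag{3}$$

**Lemma 2 (Two models, one transition).** *If $u_t=-\theta_tx_t$, then for all $\alpha,\alpha'\in I$,*

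$$|\alpha-\alpha'|\,s_{t+1}\le|\alpha-\theta_t|\,\phi_{t+1}(\alpha')+|\alpha'-\theta_t|\,\phi_{t+1}(\alpha).$$

*Proof.* Take absolute values in the identity

$$(\alpha-\alpha')x_{t+1}=(\alpha-\theta_t)\big(x_{t+1}-v_t(\alpha')\big)-(\alpha'-\theta_t)\big(x_{t+1}-v_t(\alpha)\big).\qquad∎$$

**Remark 1 (Symmetries).** Two changes of variables turn $K$ into a controller with the same function $P_K$. The *sign flip* negates $(x,u,w)$. The *mirror* sends $(a,x_t,u_t,w_t)$ to $(-a,(-1)^{t+1}x_t,(-1)^tu_t,(-1)^tw_t)$. The mirror fixes $u_0$ and $x_1$, and it negates $u_1$ and every selector.

## 3 Main result: the exact gain and the optimal law

The function $\tau\mapsto\frac{\tau}{1+\tau^2}\cdot\frac{1+\tau}{1-\tau}$ increases from $0$ to $\infty$ on $(0,1)$. Let $\tau$ be the point at which it equals $\Delta$, and put

$$\lambda:=\frac{1+\tau}{1-\tau},\qquad\kappa:=(1+\tau^2)\Delta=\tau\lambda .$$

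Substitution gives $1+\kappa=(1+\tau^2)/(1-\tau)$ and $1+2\Delta-\lambda=2\Delta\tau/\lambda$. Hence

$$(1-\tau)\Delta(1+\kappa)=\kappa,\qquad \frac{\lambda(\lambda-1)}{\lambda+1}=\kappa,\qquad \lambda^2(1+2\Delta-\lambda)=2\Delta\kappa.\tag{4}$$

**Theorem 1 (Exact gain).** *For every $\Delta>0$ we have $\Gamma(\Delta)=1+\kappa$. The law $K^\tau$ of Definition 1 attains this gain.*

The difference $2\Delta-\kappa=\tau(1+\tau)^2/(1+\tau^2)$ lies in $(0,2)$ and tends to $2$ as $\Delta\to\infty$. Therefore

$$\max\{1+\Delta,\ 2\Delta-1\}<\Gamma(\Delta)<1+2\Delta,$$

and $\Gamma(\Delta)=2\Delta-1+o(1)$ for large $\Delta$. As $\Delta\to0$ we have $\tau/\Delta\to1$, so $\Gamma(\Delta)=1+\Delta+\Delta^3+o(\Delta^3)$. For a rational example, $\Delta=6/5$ gives $\tau=1/2$, $\lambda=3$ and $\Gamma=5/2$, against the known-level value $11/5$.

### 3.1 The optimal controller

**Definition 1 (One-step shrinkage law).** For $\sigma\in(0,1]$, let

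$$f_\sigma(b):=\begin{cases}b,&|b|\le\sigma\Delta,\\ \sigma\Delta\operatorname{sgn}b,&\sigma\Delta<|b|\le\Delta/\sigma,\\ \Delta^2/b,&|b|>\Delta/\sigma.\end{cases}$$

The law $K^\sigma$ plays $u_t=-\theta_tx_t$, where

$$\theta_t=f_\sigma(b_t),\qquad b_t:=\frac{x_t-u_{t-1}}{x_{t-1}}.$$

If $t=0$ or $x_{t-1}=0$, it takes $\theta_t=0$. In all cases $|\theta_t|\le\sigma\Delta$.

### 3.2 Exponential forgetting

The gain problem has no preferred scale, so Theorem 1 also gives the best constant at every prescribed decay rate.

**Corollary 1.** *Let $0<\rho\le1$. The least $C$ for which some controller guarantees*

$$|x_t|\le C\max_{j<t}\rho^{\,t-1-j}|w_j|\qquad\text{for all }t\ge1,\ a\in I\text{ and }w$$

*is $\Gamma(\Delta/\rho)$.*

*Proof.* The variables $\tilde x_t=\rho^{-t}x_t$, $\tilde u_t=\rho^{-t-1}u_t$ and $\tilde w_t=\rho^{-t-1}w_t$ obey (1) with pole $a/\rho$. The requirement becomes $|\tilde x_t|\le C\max_{j<t}|\tilde w_j|$. By causality, this says that the gain is at most $C$. ∎

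## 4 Lower bound: alternating the pole at growing scales

**Proposition 1 (Lower bound).** *Suppose that $P_K(W)\le(1+k)W$ for all $W\ge M_0$, where $M_0>0$. Then $k\ge\kappa$.*

*Proof.* By (3), $k>0$.

*Step 1 (the attack).* Put $a_t:=(-1)^t\Delta$ and $M_{-1}:=M_0$. For $t\ge0$, build a history and a sequence of levels by

$$x_{t+1}:=v_t(a_t)+M_t\operatorname{sgn}v_t(a_t),\qquad M_{t+1}:=M_t+2\Delta s_t.\tag{5}$$

The new transition has a residual of size $M_t$ under the pole $a_t$, and of size at most $M_{t+1}$ under $-a_t=a_{t+1}$. By induction,

$$\phi_t(a_t)\le M_t,\qquad\phi_t(-a_t)\le M_{t-1}.$$

Lemma 1 then gives

$$|v_t(a_t)|\le kM_t,\qquad|v_t(-a_t)|\le kM_{t-1}.\tag{6}$$

The two drifts differ in absolute value by $2\Delta s_t=M_{t+1}-M_t$, and $s_{t+1}=M_t+|v_t(a_t)|$. Therefore

$$M_{t+1}-M_t\le k(M_t+M_{t-1}),\qquad s_{t+1}\ge\max\{M_t,\ M_{t+1}-kM_{t-1}\}.$$

*Step 2 (growth rates).* Let $r_t:=M_{t+1}/M_t$, so that $1\le r_t\le1+2k$. Since $r_{t+1}=1+2\Delta s_{t+1}/M_{t+1}$, the last display yields

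$$r_t\le1+k\Big(1+\frac1{r_{t-1}}\Big),\qquad r_tr_{t+1}\ge r_t+2\Delta,\qquad r_{t+1}\ge1+2\Delta-\frac{2\Delta k}{r_{t-1}r_t}.$$

Put $r:=\liminf r_t$. The first inequality gives

$$r\le\limsup r_t\le1+k(1+1/r).\tag{7}$$

The second gives $\liminf r_{t-1}r_t\ge r+2\Delta$, and this lower limit is also at least $r^2$. The third then gives

$$2\Delta k\ge(1+2\Delta-r)\max\{r^2,\ r+2\Delta\}.\tag{8}$$

*Step 3 (every growth rate costs at least $\kappa$).* Let $r_\circ>1$ solve $r_\circ^2-r_\circ=2\Delta$. At least one of the following cases occurs.

- *$r\ge\lambda$.* The function $z(z-1)/(z+1)$ is strictly increasing on $[1,\infty)$. By (7) and (4), $k\ge r(r-1)/(r+1)\ge\kappa$. The last inequality is strict if $r>\lambda$.
- *$r\le r_\circ$.* By (8),
$$2\Delta k\ge(1+2\Delta-r)(r+2\Delta)=4\Delta^2+(2\Delta+r-r^2)\ge4\Delta^2.$$
Thus $k\ge2\Delta>\kappa$.
- *$r_\circ<r<\lambda$.* On $(0,\infty)$ the function $H(z)=z^2(1+2\Delta-z)$ first strictly increases and then strictly decreases. We have $H(r_\circ)=4\Delta^2$ and $H(\lambda)=2\Delta\kappa$. By (8),
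$$2\Delta k\ge H(r)>\min\{H(r_\circ),H(\lambda)\}=2\Delta\kappa.\qquad∎$$

**Remark 2 (Offsets and two-point priors).** The hypothesis concerns only large $W$. So a bound $\|x\|_\infty\le\gamma\|w\|_\infty+C$, valid for all $a$ and $w$, forces $\gamma\ge\Gamma(\Delta)$ whatever $C$ is. The attack uses only the poles $\pm\Delta$. The value is therefore unchanged if $|a|=\Delta$ is known and only the sign is not.

The equality case determines the limiting behavior of every optimal controller under the attack.

**Proposition 2 (The cap is forced).** *If $G(K)=1+\kappa$, then along the attack (5), for any $M_0>0$,*

$$M_{t+1}/M_t\to\lambda\qquad\text{and}\qquad\theta_t+(-1)^t\tau\Delta\to0.$$

*Proof.* With $k=\kappa$, Step 3 leaves only $r=\lambda$. Then (7) and (4) give $\limsup r_t\le\lambda$, so $r_t\to\lambda$.

For $t\ge1$ we have $s_t=M_t(r_t-1)/(2\Delta)>0$. Dividing (6) by $s_t$ gives

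$$\limsup|a_t-\theta_t|\le\frac{2\Delta\kappa}{\lambda-1}=(1+\tau)\Delta,\qquad\limsup|a_t+\theta_t|\le\frac{2\Delta\kappa}{\lambda(\lambda-1)}=(1-\tau)\Delta .$$

These two radii add up to the distance $2\Delta$ between $a_t$ and $-a_t$. Hence $\theta_t+\tau a_t\to0$. ∎

## 5 Upper bound: one transition of memory is enough

**Lemma 3 (Shrinkage lemma).** *Let $t\ge1$ and $\sigma\in(0,1]$. Suppose that $u_{t-1}=-\theta_{t-1}x_{t-1}$ with $|\theta_{t-1}|\le\sigma\Delta$, and that $\theta_t$ is chosen as in Definition 1. Then*

$$|(a-\theta_t)x_t|\le\max\big\{(1+\sigma^2)\Delta\,|w_{t-1}|,\ (1-\sigma)\Delta\,|x_t|\big\}.$$

*Proof.* If $x_{t-1}=0$, then $x_t=w_{t-1}$ and $\theta_t=0$, and the claim holds. Otherwise write $b=b_t$, so that

$$x_t=(b-\theta_{t-1})x_{t-1},\qquad w_{t-1}=(b-a)x_{t-1}.$$

It suffices to show that either $|a-f_\sigma(b)|\le(1-\sigma)\Delta$ or

$$|a-f_\sigma(b)|\,(|b|+\sigma\Delta)\le(1+\sigma^2)\Delta\,|b-a|.\tag{9}$$

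Since $f_\sigma$ is odd, we may assume $b\ge0$.

- *Small reading, $b\le\sigma\Delta$.* Here $f_\sigma(b)=b$, and (9) follows from $2\sigma\le1+\sigma^2$.
- *Capped reading, $\sigma\Delta<b\le\Delta/\sigma$.* If $a\ge\sigma\Delta$, the first alternative holds. If $a<\sigma\Delta$, monotonicity in $a$ and in $b$, respectively, gives
$$\frac{\sigma\Delta-a}{b-a}\le\frac{(1+\sigma)\Delta}{b+\Delta},\qquad\frac{b+\sigma\Delta}{b+\Delta}\le\frac{1+\sigma^2}{1+\sigma}.$$
Together these imply (9).
- *Large reading, $b>\Delta/\sigma$.* The identity
$$\Delta^2(b-a)^2-(ab-\Delta^2)^2=(b^2-\Delta^2)(\Delta^2-a^2)$$
has a nonnegative right side. Hence $|a-\Delta^2/b|\le\Delta|b-a|/b$. Since $(b+\sigma\Delta)/b\le1+\sigma^2$, we obtain (9). ∎

**Proposition 3 (Upper bound).** *$G(K^\tau)\le1+\kappa$.*

*Proof.* Let $W=\|w\|_\infty$. We have $s_0=0$ and $s_1\le W$. If $t\ge1$ and $s_t\le(1+\kappa)W$, then Lemma 3 and the first identity in (4) give

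$$s_{t+1}\le W+\max\{\kappa W,\ (1-\tau)\Delta(1+\kappa)W\}=(1+\kappa)W.\qquad∎$$

Propositions 1 and 3 prove Theorem 1.

**Remark 3 (What $\tau$ balances).** A low cap leaves a closed-loop pole as large as $(1-\sigma)\Delta$, and a persistent disturbance accumulates through it. A high cap lets a reading of the wrong sign enlarge the next state, which accounts for the factor $1+\sigma^2$. The two costs agree at $\sigma=\tau$. At the other extreme, $\sigma=1$, the lemma gives

$$s_{t+1}\le|w_t|+2\Delta|w_{t-1}|.\tag{10}$$

## 6 A level known up to a factor

For $R\ge1$, define

$$\Gamma_R(\Delta):=\inf_K\ \sup_{1\le W\le R}\frac{P_K(W)}W,\qquad\kappa_R:=\max\Big\{\Delta,\ \frac{2(R+1)\Delta-2R}{R+3}\Big\}.$$

The case $R=1$ is Ho's problem. We always have $\Delta\le\kappa_R<2\Delta$, and $\kappa_R=\Delta$ exactly when $(R-1)\Delta\le2R$.

**Theorem 2 (Partial knowledge of the level).** *If $\kappa_R^2\ge2R\Delta$, and in particular if $\Delta\ge2R$, then*

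$$\Gamma_R(\Delta)=1+\kappa_R.$$

*For all $\Delta>0$ and $R\ge1$, we have $|\Gamma_R(\Delta)-1-\kappa_R|<5$.*

For large $\Delta$, the value $1+\Delta$ therefore survives only a relative uncertainty of about $2/\Delta$ in the level. The lower bound comes from an inequality between the peaks of one controller at two levels.

**Lemma 4 (Two-level inequality).** *Let $\Delta\ge2$, $0<W\le W'\le(1+2\Delta)W$ and $|u_0|\le W$. Put $k=P_K(W)-W$ and $k'=P_K(W')-W'$. Then*

$$\frac{k'}{W'}+\frac{2(k+W')}{W+W'}\ge2\Delta.$$

*Proof.* By the sign flip, assume $u_0\ge0$. Take $x_1=(W'-W)/(2\Delta)\in[0,W]$, so that $\phi_1\le W$. By the mirror, assume $u_1\ge0$. Take

$$x_2=\Delta x_1+u_1+W\ge(W+W')/2.$$

Then $\phi_2(\Delta)\le W$, and $\phi_2\le W'$ on $I$. Lemma 1 at the level $W$ gives $\theta_2\ge\Delta-k/x_2$.

Let $\delta:=W'/x_2$, so that $\delta<2\le\Delta$, and take $x_3=v_2(-\Delta+\delta)$. Both $-\Delta$ and $-\Delta+2\delta$ lie in $I$ and have $\phi_3\le W'$. Lemma 1 at the level $W'$ gives

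$$k'\ge\delta s_3\ge W'(\Delta+\theta_2-\delta)\ge W'\Big(2\Delta-\frac{k+W'}{x_2}\Big).$$

Now insert the lower bound on $x_2$. ∎

*Proof of Theorem 2.* Write $c=\kappa_R$.

*Step 1 (lower bound for $R\le1+2\Delta$).* Suppose $P_K(W)\le(1+k)W$ on $[1,R]$. By (3), $k\ge\Delta$, which settles the case $\Delta<2$. Also by (3), $k>2\Delta$ if $|u_0|>1$. In the remaining case, Lemma 4 with $(W,W')=(1,R)$ gives $k+2(k+R)/(1+R)\ge2\Delta$. So $k\ge c$ in every case.

*Step 2 (upper bound for $c^2\ge2R\Delta$).* The hypothesis implies $1\le R<c<2\Delta$, so Step 1 supplies the matching lower bound. Let

$$A_t:=\{\alpha\in I:\phi_t(\alpha)\le R\},\qquad\omega_t:=\max\{1,\phi_t\}.$$

When $\|w\|_\infty\le R$, the sets $A_t$ are nested compact intervals containing $a$. We play $u_t=-\theta_tx_t$, with $\theta_t$ chosen so that every $\alpha\in A_t$ satisfies

$$|\alpha-\theta_t|\,s_t\le c\,\omega_t(\alpha),\qquad|\alpha-\theta_t|\,s_t\le c\,s_t+\omega_t(\alpha).\tag{11}$$

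The first condition, at $\alpha=a$, gives $P_K(W)\le(1+c)W$ on $[1,R]$. The second is used to keep the first feasible one step later.

Whenever $s_t\le c/\Delta$, we take $\theta_t$ to be the midpoint of $A_t$. This satisfies (11), because $|\alpha-\theta_t|\le\Delta\le c$. It covers $t=0$.

Suppose now that $\theta_t$ has been chosen and $s_{t+1}>c/\Delta$. At time $t+1$, each condition in (11) confines $\theta_{t+1}$ to a compact interval centered at $\alpha$. Compact intervals that meet pairwise have a common point, so it is enough to check pairs.

Fix distinct $\alpha,\alpha'\in A_{t+1}$. Put $D=|\alpha-\alpha'|$, $\omega=\omega_{t+1}(\alpha)$ and $\omega'=\omega_{t+1}(\alpha')$. Two intervals of the second kind meet because $D\le2c$. For the other pairs we need

$$Ds_{t+1}\le c(\omega+\omega'),\qquad(D-c)s_{t+1}\le c\,\omega+\omega'.\tag{12}$$

- *Case $s_t\le c/\Delta$.* Here $\theta_t$ is the midpoint, so Lemma 2 gives $Ds_{t+1}\le\Delta(\omega+\omega')$. This implies the first inequality. The second is trivial unless $D>c$. In that case, using $D\le2\Delta$,
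$$(D-c)s_{t+1}\le\Big(\Delta-\frac c2\Big)(\omega+\omega')\le\frac{c+R}{1+R}(\omega+\omega')\le c\,\omega+\omega'.$$
The middle step follows from the definition of $c$. The last is equivalent to $(c-1)(R\omega-\omega')\ge0$, which holds because $\omega,\omega'\in[1,R]$.

- *Case $s_t>c/\Delta$.* Both poles explain the last transition at level $R$, so $Ds_t\le2R$. Hence $D\le2R\Delta/c\le c$, and the second inequality is trivial. For the first, assume $b_{t+1}\le\theta_t$ and label the poles so that $\alpha'<\alpha$. The opposite case is symmetric. With $\xi:=(\alpha'-b_{t+1})s_t$,
$$|\xi|\le\omega',\qquad Ds_t+\xi\le\omega,\qquad s_{t+1}=(\theta_t-\alpha')s_t+\xi\le cs_t+\omega'+\xi .$$
The last bound uses (11) at time $t$. Since $D\le c$ and $\omega'+\xi\ge0$,
$$Ds_{t+1}\le c\,(Ds_t+\omega'+\xi)\le c(\omega+\omega').$$

This proves (12), and with it the exact formula.

*Step 3 (the additive estimate).* If $R>1+2\Delta$, then monotonicity in $R$ and Step 1 give

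$$\Gamma_R\ge1+\kappa_{1+2\Delta}\ge1+\frac{2\Delta^2-1}{\Delta+2}>2\Delta-3>(1+c)-4.$$

If $c^2<2R\Delta$, put $g=2\Delta-c$, so that $\Gamma_R\le\Gamma<1+c+g$ and $R>c^2/(c+g)$. The definition of $c$ gives $R(g-2)\le2c-g$. If $g>2$, it follows that

$$c^2(g-2)<(2c-g)(c+g)\le9c^2/4.$$

Hence $g<17/4$. Together with Steps 1 and 2, this bounds $\Gamma_R$ on both sides in all cases. ∎

## 7 Why chasing, best fit, and single-level optimality are suboptimal

### 7.1 A finite gain requires unbounded model movement

A competitive consistent model chaser (Ho et al., 2021) has total movement at most a constant times the diameter of the parameter set. The midpoint selector is one example. By the next result, deadbeat control with any such selector has infinite gain when $\Delta>1$.

**Proposition 4.** *Let $\Delta>1$ and $G:=G(K)<\infty$. For every $N$ there is a pair $(a,w)$ with $\|w\|_\infty\le1$ along which the selector moves a total distance of at least $(N-1)(\Delta-1)$.*

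*Proof.* Letting $W\to0$ in (3) gives $u_0=0$. Start from $x_1=(2\Delta G)^{-N}$ and play $N$ rounds, with $\alpha$ alternating between $\Delta$ and $-\Delta$. In each round, extend the history by $x_{t+1}=v_t(\alpha)$ until $|\alpha-\theta_t|\le(1+\Delta)/2$.

Let $\Phi$ be the larger of the misfits of $\pm\Delta$ at the start of a round. The misfit of $\alpha$ does not change during the round, so $s_t\le G\Phi$ throughout. Each step multiplies $s_t$ by more than $(1+\Delta)/2>1$. The round therefore ends, at a nonzero state, with both misfits at most $2\Delta G\Phi$.

After $N$ rounds both misfits are at most $1$. The selectors at the ends of the rounds are alternately at least $(\Delta-1)/2$ and at most $-(\Delta-1)/2$. ∎

### 7.2 Trusting the best fit costs $1+2\Delta$

Without a disturbance bound, the natural substitute for a consistent model is the model that needs the smallest disturbance.

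**Proposition 5.** *Every law $u_t=-\theta_tx_t$ with $\theta_t\in\arg\min_I\phi_t$ has gain at least $1+2\Delta$. The law of Definition 1 with $f_\sigma$ replaced by clipping to $I$ has gain exactly $1+2\Delta$.*

*Proof.* Take $x_1=1$ and $x_2=1+\Delta-\theta_1\ge1$. Then $\phi_2(\alpha)=1+\Delta-\alpha$ and $b_2>\Delta$, so either law selects $\theta_2=\Delta$.

Take $x_3=-(1+2\Delta+2\Delta x_2)$. Then $\phi_3(\alpha)=1+2\Delta+(\alpha+\Delta)x_2$ and $b_3<-\Delta$, so either law selects $\theta_3=-\Delta$. Now $\phi_3(\Delta)=s_3$ and $|v_3(\Delta)|=2\Delta s_3$. Lemma 1 gives the lower bound.

For the clipped law, $|a-\operatorname{clip}(b)|\,(|b|+\Delta)\le2\Delta|b-a|$ holds for all $a\in I$ and all real $b$. This yields (10), as in the proof of Lemma 3. ∎

### 7.3 Optimality at one level forces a cubic gain

Many controllers attain Ho's value, and one might hope that some of them also have a gain close to $\Gamma(\Delta)$. For large $\Delta$, none does. Define

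$$\Gamma_{\rm nom}(\Delta):=\inf\{G(K):P_K(1)=1+\Delta\}.$$

**Theorem 3 (The cost of single-level optimality).** *For $\Delta\ge2$,*

$$\max\{\Delta^2-\Delta,\ 10^{-5}\Delta^3\}\le\Gamma_{\rm nom}(\Delta)\le2\Delta(1+\Delta)(1+2\Delta).$$

The cubic bound comes from one impulse of size about $\Delta^{-2}$. For large $\Delta$, it drives any such controller to a fixed fraction of its worst-case peak. The reason is that protection against a later unit disturbance limits how strongly the controller may respond to a small state. The next lemma states this limit.

**Lemma 5 (Limit on feedback).** *Let $P_K(1)=1+\Delta$ and $0<\mu\le2$. Suppose that at some history $x_t>0$, and that $\phi_t\le1$ on $[\ell,\ell+\mu/x_t]\subseteq I$. Then*

$$v_t(\ell)\ge1-\mu-2\Delta x_t/\mu .$$

*Proof.* Take $x_{t+1}=v_t(\ell)+\mu-1$. The two endpoints of the interval have residuals $\mu-1$ and $-1$, so both keep a misfit of at most $1$. Lemma 1 gives $(\mu/x_t)\,s_{t+1}\le2\Delta$, which implies the claim. ∎

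*Proof of Theorem 3.* For the lower bounds, let $P_K(1)=1+\Delta$. By (3), $u_0=0$.

*Step 1 (quadratic bound).* Lemma 4 with $W=1/(1+2\Delta)$ and $W'=1$ gives

$$P_K(W)\ge\Delta(1+W)/2-1+W=(\Delta^2-\Delta)W.$$

This also implies the cubic bound for $2\le\Delta\le95000$.

*Step 2 (the impulse).* Let $\Delta\ge95000$. Take $w_0=\varepsilon:=0.53\,\Delta^{-2}$ and $w_t=0$ afterwards. For any choice of $a$, both $\phi_1$ and $\phi_2$ are at most $2\Delta\varepsilon\le1$ on $I$.

At $t=1$, Lemma 5 with $\ell=-\Delta$ and $\mu=2\Delta\varepsilon$ gives $\theta_1\le\Delta$. Applied to the mirrored controller, it gives $\theta_1\ge-\Delta$. After mirroring if necessary, $\theta_1=-q\Delta$ with $q\in[0,1]$. Choose

$$a=h\Delta,\qquad h:=\min\{1,\ 98/53-q\}\ge45/53.$$

Put $z:=\Delta x_2=0.53(h+q)$. Either $h=1$ and $0.53\le z\le0.98$, or $z=0.98$.

At $t=2$, apply Lemma 5 with $\ell=-\Delta$ and $\mu=\sqrt{2z}\le\min\{2,2z\}$. It gives

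$$x_3=v_2(-\Delta)+(1+h)z\ge(\sqrt{2z}-1)^2-(1-h)z .$$

In the first case this is at least $(\sqrt{1.06}-1)^2$. In the second it is at least $0.16-0.98\cdot8/53$. Both numbers exceed $8\cdot10^{-4}$.

At $t=3$, put $\ell=a-\frac{50}{49}\Delta\in I$. Since $z\le49/50$, we have $\phi_3\le1$ on $[\ell,a]$. Also $2/x_3\le2500\le a-\ell$. Lemma 5 with $\mu=2$ gives

$$x_4=v_3(\ell)+\tfrac{50}{49}\Delta x_3\ge\tfrac1{49}\Delta x_3-1\ge1.6\cdot10^{-5}\Delta-1\ge0.53\cdot10^{-5}\Delta .$$

Hence $G(K)\ge x_4/\varepsilon\ge10^{-5}\Delta^3$.

*Step 3 (upper bound).* Let $A_t=\{\alpha\in I:\phi_t(\alpha)\le1\}$, with length $L_t$. Let $T$ be the first time at which $s_T>1/(2\Delta)$. Play $u_t=-\theta_tx_t$, where $\theta_t$ is the midpoint of $A_t$ if $t\ge T$ and $A_t\ne\emptyset$. At all other times, choose $\theta_t$ by the rule of $K^1$. Every selector then lies in $I$.

We claim that $L_ts_t\le2\Delta$ at each midpoint step. For $t>T$ the previous step was also a midpoint step, and the claim follows from Lemma 2 applied to the endpoints of $A_t$. For $t=T$, some point of $A_T$ lies within $2\Delta-L_T$ of $\theta_{T-1}$. Hence

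$$s_T\le1+(2\Delta-L_T)s_{T-1}\le2-\frac{L_T}{2\Delta}.$$

The claim follows from $y(2-y)\le1$ with $y=L_T/(2\Delta)$.

So $|v_t|\le\Delta$ on $A_t$ at midpoint steps. Before time $T$ we have $|v_t|\le2\Delta s_t\le1$ on $I$. It follows that $s_t\le1+\Delta$ whenever $A_t\neq\emptyset$. With (3), this gives $P_K(1)=1+\Delta$.

It remains to bound the gain. Let $W=\|w\|_\infty$. By (10), each step that uses the rule of $K^1$ has $s_{t+1}\le(1+2\Delta)W$. In particular, a midpoint step can occur only if $1/(2\Delta)<s_T\le(1+2\Delta)W$. At a midpoint step there are two cases.

- If $W\le1$, then $s_{t+1}\le1+\Delta\le2\Delta(1+\Delta)(1+2\Delta)W$.
- If $W>1$, then $s_{t+1}\le2\Delta(1+\Delta)+W$, which obeys the same bound. ∎

## 8 Discussion and outlook

**What the disturbance bound provides.** A known level makes the rejection of a model permanent, so the consistent sets are nested and a selector can settle. With an unknown level, a larger disturbance can always restore a rejected model. For large $\Delta$, the adversary can then draw the selector near one end of the prior and place the pole at the other end. This is why the leading term changes from the radius $\Delta$ to the diameter $2\Delta$. Theorem 1 also shows that data older than one step are not needed for the optimal gain.

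**What remains open.** Outside the range $\kappa_R^2\ge2R\Delta$, we determine $\Gamma_R$ only up to an additive constant. Theorem 3 identifies the exponent of $\Gamma_{\rm nom}$, but its constants are far apart, and its cubic lower bound uses exact optimality at the nominal level. We have not determined the full tradeoff between $P_K(1)$ and $G(K)$. All our lower bounds concern deterministic controllers.
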